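# Separating Networks from Latent Factors: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Griffith and Peng (2021) state that bounds on density and maximum degree identify a peer-effects network and its latent factors from the covariance of outcomes. That theorem is false, even generically, so it cannot be proved at full strength. We give counterexamples and a short proof of a corrected theorem under the same two bounds. For every network that meets the bounds and almost all factor loadings, the network and factor components of the precision matrix are separately identified. This determines the identified set exactly. Among undirected networks, it identifies all parameters, up to the signs of the factors. The proof rests on one observation about determinants, and uses neither Turán's Theorem nor iterative matrix completion.

## 1 Introduction

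Outcomes may move together because agents influence one another or because they face common shocks. A researcher without network data must tell these sources apart using outcomes alone. Griffith and Peng (2021), henceforth GP, study this problem in a linear-in-means model with latent factors. Their Theorem 1 asserts that two sparsity conditions identify all of its parameters.[^1]

In this paper, we show that the assertion is false and prove a corrected version. It fails for networks with a single link. It also fails for every network of a given maximum degree once there are enough agents. What survives is the separation of network covariance from factor covariance, which GP regard as the central difficulty. We prove this for generic loadings, with their constants and for any number of factors. Recovering the network from its share of the covariance requires a further restriction, and symmetry is enough.

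Our proof is simpler than GP's argument in three ways. First, GP look for pairs of agents that are unlinked in two candidate networks at once. We show that a sufficiently large zero block of a rival candidate is automatically a zero block of the truth, so only one graph is involved. Second, we find these blocks by counting the neighbors of the agents of lowest degree, with no extremal graph theory. Third, all of our blocks share the same reference agents. One change of basis therefore replaces the process of growing and merging cliques. We use none of GP's lemmas, and we know of no other proof or correction of their theorem.

Several ingredients come from earlier work. Chandrasekaran, Parrilo and Willsky (2012) split a precision matrix into sparse and low-rank parts under incoherence conditions, and Frot, Nandy and Maathuis (2019) apply this to directed models. Ashraphijuo, Aggarwal and Wang (2017) recover generic low-rank matrices from generic sparse corruptions. Vanishing off-diagonal minors go back to Spearman's tetrads (see Drton, Sturmfels and Sullivant, 2007). Reading graph structure from such minors is the idea behind trek separation (Sullivant, Talaska and Draisma, 2010), and Farnè (2026) uses off-diagonal blocks to bound the number of factors when links are present. Our change of basis is a variant of arguments in Anderson and Rubin (1956) and Bishop and Yu (2014).

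For models without factors, Bhattacharjee and Jensen-Butler (2013) already show that spatial weights are only partially identified in general and are identified under symmetry. We include a short proof of the symmetric case. Our general counterexample uses plane rotations, as in Ghassami et al. (2020).

Section 2 gives the model and a first counterexample. Section 3 contains the identification results, and Section 4 extends them. Section 5 summarizes. Proofs are collected in Appendix A.

[^1]: All statements about GP refer to the version dated October 11, 2021.

## 2 Model Set-up

### 2.1 Base

There are $N$ agents and $R\ge1$ factors. Outcomes satisfy

$$y_t=\Gamma y_t+\eta f_t+u_t,$$

where $f_t$ and $u_t$ are uncorrelated, with covariance matrices $I_R$ and $U$. A *parameter* is a triple $\theta=(\Gamma,\eta,U)$ that satisfies Assumption 1.

**Assumption 1.**

[1] $\Gamma$ is $N\times N$, with zero diagonal and spectral radius less than one.

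[2] $U$ is diagonal and positive definite.

[3] $\eta$ is $N\times R$, $\eta'\eta$ is diagonal with nonincreasing entries, and $\eta_{11}\ge0$.

Part [3] is a normalization. Any loading matrix can be made to satisfy it by multiplying on the right by an orthogonal matrix.

### 2.2 What is Observed

Define

$$K=(I-\Gamma')U^{-1}(I-\Gamma),\qquad W=(I-\Gamma)^{-1}\eta.$$

The researcher observes

$$\mathbb E[y_ty_t']=K^{-1}+WW'. \tag{1}$$

By the Woodbury formula, the inverse of this matrix is

$$\Sigma_y=K-ZZ',\qquad Z=(I-\Gamma')U^{-1}\eta\,(I_R+\eta'U^{-1}\eta)^{-1/2}. \tag{2}$$

Two parameters are *equivalent* if they give the same $\Sigma_y$. Tildes mark objects that belong to a second parameter $\tilde\theta$.

### 2.3 Sparsity

Let $H(\Gamma)$ be the undirected graph that joins $i\ne j$ whenever some row of $I-\Gamma$ is nonzero in both column $i$ and column $j$. Thus two agents are joined if one influences the other or both influence a third. This is the graph that GP write as $E(\Gamma)\cup E(\Gamma')\cup E(\Gamma'\Gamma)$.[^2] If distinct agents $i,j$ are not joined, every term of $K_{ij}=\sum_k (I-\Gamma)_{ki}(I-\Gamma)_{kj}/U_{kk}$ vanishes, so $K_{ij}=0$.

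**Definition 1.** Let $m=1-\frac1{2R}$, and let $P_1$ be the larger root of

$$q(x)=(1+m)x^2-(2mN+2R-1)x+2N(R-1).$$

A graph with degrees $d_1,\dots,d_N$ and maximum degree $\Delta$ is *sparse* if

[1] $\sum_i d_i<\frac N4\left(\frac NR-2\right)$,

[2] $\Delta\le\frac12\big(N(1-m)+P_1m-R\big)$.

We call $\Gamma$ and $\theta$ sparse if $H(\Gamma)$ is sparse.

These are GP's two conditions. Their Theorem 1 asserts that equivalent sparse parameters are equal.

[^2]: We read $E(\Gamma'\Gamma)$ as the set of pairs that influence a common agent, as GP do in their Section 3.4 and in proving their Lemma 4. Off the diagonal, this differs from the support of $\Gamma'\Gamma$ only when signed weights cancel. The example in Section 2.4 is valid under either reading, even if diagonal pairs are counted.

### 2.4 Failure of Identification: A Simple Example

Let $R=1$, $N\ge6$ and $0<a<1$. Write $e_i$ for the $i$th coordinate vector and $\mathbf 1$ for the vector of ones. Consider

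$$\begin{aligned}
\Gamma&=a\,e_1e_2', & U&=I-a^2e_1e_1', & \eta&=\mathbf 1-ae_1,\\
\tilde\Gamma&=a\,e_2e_1', & \tilde U&=I-a^2e_2e_2', & \tilde\eta&=\mathbf 1-ae_2.
\end{aligned}$$

Both triples satisfy Assumption 1. Each graph has one edge, and the bounds in Definition 1 are $N(N-2)/4$ and $(5N-4)/12$, so both are sparse. In both cases Equation (1) gives

$$\mathbb E[y_ty_t']=I+a(e_1e_2'+e_2e_1')+\mathbf 1\mathbf 1'.$$

Since $\Gamma\ne\tilde\Gamma$, GP's Theorem 1 is false. Setting $\eta=\tilde\eta=0$ refutes their Proposition 1 as well.

## 3 Identification

### 3.1 Definitions

For sets of agents $A$ and $B$, let $K_{AB}$ be the submatrix of $K$ with rows in $A$ and columns in $B$. Let $Z_A$ consist of the rows of $Z$ in $A$, and let $z_i$ be row $i$.

**Definition 2.** A statement holds for *generic* $\eta$ if it holds outside a Lebesgue-null subset of $\mathbb R^{N\times R}$ that is invariant under right multiplication by orthogonal matrices.

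Such a statement holds with probability one when the loadings are drawn from any density and then normalized.

### 3.2 A Determinant Lemma

If an $(R+1)\times(R+1)$ block of $K$ is zero, the same block of $K-ZZ'$ is singular. Our main observation is that, away from the diagonal, the converse holds for almost every $Z$.

**Lemma 1.** *Fix any $N\times N$ matrix $K$. For almost every $Z\in\mathbb R^{N\times R}$,*

[1] *any $R$ rows of $Z$ are linearly independent;*

[2] *for all disjoint sets $A,B$ of size $R+1$, if $(K-ZZ')_{AB}$ is singular, then $K_{AB}=0$.*

Zero blocks of this size can therefore be located from $\Sigma_y$ alone.

### 3.3 Conditions on Observability

The next lemma guarantees that there are enough such blocks.

**Lemma 2.** *Let $s$ be the sum of the $R$ smallest degrees in a sparse graph. If $N\ge2R+2$, then*

$$s+\Delta\le N-2R-2. \tag{3}$$

### 3.4 Main Result

**Theorem 1.** *Fix $\Gamma$ and $U$ as in Assumption 1, with $\Gamma$ sparse. For generic $\eta$, the following hold simultaneously for all sparse parameters $\tilde\theta$.*

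[1] *(Separation) If $\tilde\theta$ is equivalent to $\theta$, then $\tilde K=K$ and $\tilde Z\tilde Z'=ZZ'$.*

[2] *(Identified set) $\tilde\theta$ is equivalent to $\theta$ if and only if $\tilde K=K$ and $\tilde W\tilde W'=WW'$.*

[3] *(Undirected networks) If $\tilde\theta$ is equivalent to $\theta$ and both $\Gamma$ and $\tilde\Gamma$ are symmetric, then $\tilde\Gamma=\Gamma$, $\tilde U=U$, and $\tilde\eta$ equals $\eta$ up to the signs of its columns.*

The rival $\tilde\theta$ need not be generic, and the locations of links are not assumed known.

The idea of the proof is as follows. Take the $R$ agents of lowest degree in the rival graph, together with any other agent $i$. By Lemma 2, some $R+1$ further agents are joined to none of them, which gives a zero block of $\tilde K$. By Lemma 1, the same block of $K$ is zero. Hence $ZZ'$ and $\tilde Z\tilde Z'$ agree on that block. This forces $\tilde z_i=z_iQ$ for an orthogonal matrix $Q$ that does not depend on $i$.

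### 3.5 Discussion of Identification

Theorem 1 falls short of GP's statement in three respects, and none of the qualifications can simply be dropped.

First, the loadings must be generic. If $R=1$, $\Gamma=0$, $\eta=te_1$ and $U=I-t^2e_1e_1'$, the covariance is $I$ for every $t\in(0,1)$. GP's argument also relies on genericity, through their Lemma 2.

Second, Assumption 1 does not fix the signs of columns $2,\dots,R$ of $\eta$.

Third, point identification needs a restriction beyond sparsity. The next result shows that the failure in Section 2.4 is typical.

**Proposition 1.** *Let $\theta$ be any parameter, and let $F$ be the union of the supports of two different rows of $I-\Gamma$. Suppose that $H(\Gamma)$ is sparse after all pairs in $F$ are joined. Then $\theta$ is equivalent to a continuum of sparse parameters with distinct matrices $\tilde\Gamma$.*

The support of each row is a clique, so $|F|\le2\Delta+2$. For fixed $R$ and $\Delta$, the hypothesis therefore holds for all large $N$, whatever the weights, variances and loadings.

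GP's proof breaks at two points. Their Lemma 1 treats $(I-\Gamma')U^{-1/2}$ as the unique positive-definite square root of $K$, but this matrix need not be symmetric. Their Lemma 3 recovers an off-diagonal block of $ZZ'$ from two disjoint diagonal blocks. However, negating the rows of $Z$ in one block preserves both diagonal blocks and negates the off-diagonal one. Their argument thus does not establish part [1] of our theorem either.

## 4 Extensions and Special Cases

### 4.1 Denser Networks

When $N\ge2R+2$, our proof uses sparsity only through Inequality (3). It therefore gives the following as well.

**Corollary 1.** *Theorem 1 remains true if "sparse" is taken to mean that the graph satisfies Inequality (3).*

For example, $\Delta\le\frac N{R+1}-2$ suffices. This allows density near $\frac1{R+1}$, compared with $\frac1{4R}$ in Definition 1. With one factor, the minimum and maximum degrees need only sum to at most $N-4$.

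### 4.2 Directed Networks

Any restriction under which $K$ determines $(\Gamma,U)$ can replace symmetry. We give two examples.

**Proposition 2.** *Part [3] of Theorem 1 remains true if symmetry is replaced by either of the following.*

[1] *$\Gamma=0$, and $\tilde\Gamma$ has nonnegative entries.*

[2] *Neither $\Gamma$ nor $\tilde\Gamma$ has a directed cycle, and $U$ and $\tilde U$ are multiples of the identity.*

The first case identifies the absence of peer effects when such effects are known to be nonnegative. The second carries the equal-variance result of Peters and Bühlmann (2014) over to latent factors, using the elimination argument of Ghoshal and Honorio (2018).

## 5 Discussion

GP's density and degree bounds do not identify a directed network. For generic loadings, however, they do remove the latent factors from the problem: the researcher learns $K$, which is exactly what would be observed if there were no factors. The remaining ambiguity is the familiar one of simultaneous equations, and symmetry resolves it. Row-normalized networks, such as those in GP's simulations, are usually not symmetric. For those networks we claim only parts [1] and [2] of Theorem 1, when its hypotheses hold.

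## References

Anderson, Theodore W., and Herman Rubin. 1956. "Statistical Inference in Factor Analysis." *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 5: 111–150.

Ashraphijuo, Morteza, Vaneet Aggarwal, and Xiaodong Wang. 2017. "On Deterministic Sampling Patterns for Robust Low-Rank Matrix Completion." arXiv:1712.01628.

Bhattacharjee, Arnab, and Chris Jensen-Butler. 2013. "Estimation of the Spatial Weights Matrix under Structural Constraints." *Regional Science and Urban Economics*, 43(4): 617–634.

Bishop, William E., and Byron M. Yu. 2014. "Deterministic Symmetric Positive Semidefinite Matrix Completion." *Advances in Neural Information Processing Systems*, 27: 2762–2770.

Chandrasekaran, Venkat, Pablo A. Parrilo, and Alan S. Willsky. 2012. "Latent Variable Graphical Model Selection via Convex Optimization." *Annals of Statistics*, 40(4): 1935–1967.

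Drton, Mathias, Bernd Sturmfels, and Seth Sullivant. 2007. "Algebraic Factor Analysis: Tetrads, Pentads and Beyond." *Probability Theory and Related Fields*, 138: 463–493.

Farnè, Matteo. 2026. "Structural Latent Dimension under Declared Links: Margins, Tangent Cones and Detection Limits." arXiv:2611.19322.

Frot, Benjamin, Preetam Nandy, and Marloes H. Maathuis. 2019. "Robust Causal Structure Learning with Some Hidden Variables." *Journal of the Royal Statistical Society, Series B*, 81(3): 459–487.

Ghassami, AmirEmad, Alan Yang, Negar Kiyavash, and Kun Zhang. 2020. "Characterizing Distribution Equivalence and Structure Learning for Cyclic and Acyclic Directed Graphs." *International Conference on Machine Learning*. arXiv:1910.12993.

Ghoshal, Asish, and Jean Honorio. 2018. "Learning Linear Structural Equation Models in Polynomial Time and Sample Complexity." *International Conference on Artificial Intelligence and Statistics*.

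Griffith, Alan, and Sida Peng. 2021. "Network Peer Effects without Network Data: Identification and Estimation of Network Structure in the Presence of Latent, Unobserved Factors." Working paper, October 11.

Peters, Jonas, and Peter Bühlmann. 2014. "Identifiability of Gaussian Structural Equation Models with Equal Error Variances." *Biometrika*, 101(1): 219–228.

Sullivant, Seth, Kelli Talaska, and Jan Draisma. 2010. "Trek Separation for Gaussian Graphical Models." *Annals of Statistics*, 38(3): 1665–1685.

Yuan, Ganzhao, Yin Yang, Zhenjie Zhang, and Zhifeng Hao. 2016. "Convex Optimization for Linear Query Processing under Approximate Differential Privacy." arXiv:1602.04302.

## A Proofs

### Lemma 1

*Proof.* A nonzero polynomial vanishes only on a null set, and there are finitely many choices of rows and columns. This gives [1]. For [2], it suffices to show that $\det(K_{AB}-Z_AZ_B')$ is a nonzero polynomial in $Z$ whenever $K_{AB}\ne0$.

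Keep one nonzero row of $K_{AB}$, and replace the other rows so as to obtain a nonsingular matrix $M$. Then $K_{AB}-M$ has a zero row, so its rank is at most $R$. It therefore equals $XY'$ for some $(R+1)\times R$ matrices $X,Y$. Since $A$ and $B$ are disjoint, we may take $Z_A=X$ and $Z_B=Y$. The polynomial then has the value $\det M\ne0$. □

### Lemma 2

*Proof.* Put $n=N-2R\ge2$. The density bound reads $\sum_id_i<nN/(4R)$. Hence $s\le\frac RN\sum_id_i<n/4$, and so $4s\le n-1$. It suffices to show that $4\Delta<3(n-1)$, for then the integer $s+\Delta$ is less than $n-1$.

Suppose that $n\ge2R+2$. Since $q(2R)=-2Rn<0$ and $q(N)=nN/(2R)>0$, we have $P_1<N$. The degree bound then gives $2\Delta<N-R=n+R$. Thus $4\Delta\le2(n-1)+2R<3(n-1)$.

Suppose instead that $n\le2R+1$. We have $2\Delta\le\sum_id_i<nN/(4R)$. The last quantity is at most $n$ when $n\le2R$. It is less than $n+1$ when $n=2R+1$, in which case $n$ is odd. Either way $2\Delta\le n-1$, and so $4\Delta<3(n-1)$. □

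### Theorem 1

*Proof.*

**Step 1: Lemma 1 applies for generic $\eta$**

The matrix $K$ does not depend on $\eta$. Put $X=U^{-1/2}\eta$ and $Y=X(I+X'X)^{-1/2}$, so that $Z=(I-\Gamma')U^{-1/2}Y$. Since $I-Y'Y=(I+X'X)^{-1}$, we have $X=Y(I-Y'Y)^{-1/2}$. Thus $\eta$ is a smooth function of $Z$, defined on the open set where $I-Y'Y$ is positive definite.

A smooth map between spaces of equal dimension sends null sets to null sets. Hence the conclusions of Lemma 1 hold for almost every $\eta$. For orthogonal $O$, replacing $\eta$ by $\eta O$ replaces $Z$ by $ZO$, which affects neither conclusion. They therefore hold for generic $\eta$. Fix such an $\eta$, and let $\tilde\theta$ be sparse and equivalent to $\theta$.

**Step 2: Common zero blocks**

Let $S$ consist of $R$ agents of lowest degree in $H(\tilde\Gamma)$. Fix $i\notin S$ and put $A=S\cup\{i\}$. We claim that $K_{AB}=\tilde K_{AB}=0$ for some set $B$ of at least $R$ agents. The density bound forces $N\ge2R+1$.

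If $N\ge2R+2$, apply Inequality (3) to $H(\tilde\Gamma)$. At least $N-(R+1)-(s+\Delta)\ge R+1$ agents lie outside $A$ and have no neighbor in $A$. Let $B$ consist of $R+1$ of them. Then $\tilde K_{AB}=0$, so $(K-ZZ')_{AB}=-\tilde Z_A\tilde Z_B'$ is singular. Lemma 1 gives $K_{AB}=0$.

If $N=2R+1$, the density bound gives $\sum_jd_j<1$ for both graphs. Then $K$ and $\tilde K$ are diagonal, and we take $B$ to be the complement of $A$.

In both cases, Equation (2) yields

$$Z_SZ_B'=\tilde Z_S\tilde Z_B',\qquad z_iZ_B'=\tilde z_i\tilde Z_B'. \tag{A.1}$$

**Step 3: One change of basis**

By Lemma 1, $Z_S$ is invertible and $Z_B$ has rank $R$. Put $Q=Z_S^{-1}\tilde Z_S$, which does not depend on $i$. The first equation in (A.1) gives

$$Z_B'=Q\tilde Z_B', \tag{A.2}$$

so $\tilde Z_B$ also has rank $R$. The second becomes $(z_iQ-\tilde z_i)\tilde Z_B'=0$, whence $\tilde z_i=z_iQ$. This holds for every $i\notin S$, and it holds on $S$ by the definition of $Q$. Thus $\tilde Z=ZQ$.

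Equation (A.2) now reads $Z_B'=QQ'Z_B'$, so $QQ'=I$. Therefore $\tilde Z\tilde Z'=ZZ'$, and $\tilde K=K$ by Equation (2). This proves [1]. Part [2] follows from [1] and Equation (1).

**Step 4: Undirected networks**

Put $P=I-\Gamma$ and $D=U^{-1}$, and define $\tilde P,\tilde D$ likewise. By symmetry and Assumption 1, $P$ and $\tilde P$ are positive definite with unit diagonal. By [1], $PDP=\tilde P\tilde D\tilde P$. These facts are symmetric in the two parameters, so we may assume $\operatorname{tr}\tilde D\le\operatorname{tr}D$. Then[^3]

$$\begin{aligned}
\big\|\tilde P^{-1/2}(P-\tilde P)D^{1/2}\big\|_F^2
&=\operatorname{tr}(PDP\tilde P^{-1})-2\operatorname{tr}(DP)+\operatorname{tr}(D\tilde P)\\
&=\operatorname{tr}(\tilde P\tilde D)-\operatorname{tr}D\\
&=\operatorname{tr}\tilde D-\operatorname{tr}D\le0.
\end{aligned}$$

Hence $\tilde P=P$, and then $\tilde D=D$. Part [2] now gives $\tilde\eta\tilde\eta'=\eta\eta'$.

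For generic $\eta$, the eigenvalues of $\eta'\eta$ are positive and distinct, because its determinant and discriminant are nonzero polynomials in $\eta$ that are unchanged by $\eta\mapsto\eta O$. By Assumption 1, column $r$ of either $\eta$ or $\tilde\eta$ is an eigenvector of $\eta\eta'$ for its $r$th largest eigenvalue, with squared length equal to that eigenvalue. The two columns therefore agree up to sign. □

[^3]: The identity expresses that $P$ minimizes $\operatorname{tr}(KX^{-1})$ over positive-definite $X$ with unit diagonal. This convex program appears, for another purpose, in Yuan et al. (2016).

### Proposition 1

*Proof.* Let the two rows be $k$ and $l$, and put $M=U^{-1/2}(I-\Gamma)$. Let $Q_t$ be the rotation through angle $t$ in coordinates $k,l$. For small $t$, the diagonal part $D_t$ of $Q_tM$ is positive definite. Define

$$\Gamma_t=I-D_t^{-1}Q_tM,\qquad U_t=D_t^{-2},\qquad \eta_t=(I-\Gamma_t)WO_t,$$

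where the orthogonal matrix $O_t$ enforces part [3] of Assumption 1. The matrix $\Gamma_t$ has zero diagonal, and by continuity its spectral radius is less than one for small $t$.

This parameter has $K_t=M'Q_t'Q_tM=K$ and $W_t=WO_t$, so it is equivalent to $\theta$ by Equation (1). Only rows $k$ and $l$ of $I-\Gamma$ have changed, and their supports lie in $F$. Hence $\Gamma_t$ is sparse.

Finally, if $\Gamma_t=\Gamma_\tau$, then $Q_{t-\tau}=D_tD_\tau^{-1}$ is diagonal. For small angles this forces $t=\tau$. □

### Proposition 2

*Proof.* Theorem 1 gives $\tilde K=K$. It suffices to show that $\tilde\Gamma=\Gamma$. Then $\tilde U=U$ by the definition of $K$, and the loadings are recovered as in Step 4.

In case [1], $\tilde K^{-1}=U$ is diagonal. All terms of $(I-\tilde\Gamma)^{-1}=\sum_{k\ge0}\tilde\Gamma^k$ are nonnegative, so $\tilde K^{-1}\ge\tilde\Gamma\tilde U\ge0$ entrywise. Since $\tilde\Gamma$ has zero diagonal, $\tilde\Gamma=0$.

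In case [2], write $U=\sigma^2I$ and let $r_k$ be row $k$ of $I-\Gamma$. Then

$$K=\sigma^{-2}\sum_kr_k'r_k,\qquad K_{jj}=\sigma^{-2}\Big(1+\sum_k\Gamma_{kj}^2\Big).$$

Since there is no directed cycle, some column of $\Gamma$ is zero. The smallest diagonal entry of $K$ is therefore $\sigma^{-2}$, and any $j$ that attains it indexes a zero column. For such a $j$, row $j$ of $K$ equals $\sigma^{-2}r_j$, so $K$ determines $r_j$. Subtracting $\sigma^{-2}r_j'r_j$ and deleting row and column $j$ leaves the corresponding matrix for the remaining agents. By induction, $K$ determines $\Gamma$. □
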